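# Passive tolerance of a single actuator fault: The number of actuators and the price of a linear gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive fault-tolerant controller must stabilise a plant without being told which actuator is failing. We ask how many actuators this takes when their directions can be chosen freely. Time is discrete, the state is measured, and at each step any one actuator may lose part or all of its efficiency. For linear plants that are not asymptotically stable, we characterise exactly the least number that admits a linear gain with a common quadratic Lyapunov function. When the unstable eigenvalues have one-dimensional eigenspaces, it is given by a water-filling formula. We then determine, up to universal constants, the least number $p$ that admits any causal controller. The first number can be of order $p^{3/2}$, and no larger. Finally, for the state matrix $aI_n$ with $a>1$ and $n\ge2$, linear time-invariant controllers need a number of spare actuators proportional to $n$. Nonlinear feedback needs exactly one spare if $a<2$, exactly two if $a=2$, and $\Theta(\log n)$ for fixed $a>2$.

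## 1 Introduction

Vehicles that must survive a thruster failure carry more thrusters than they have degrees of freedom. In passive fault-tolerant control (PFTC), one fixed law exploits this redundancy without diagnosing the fault. Masti, Grande, Peruffo and Fabiani [1] synthesise such laws by a counterexample-guided loop around a semidefinite program (SDP). The output is a saturated linear gain and a quadratic Lyapunov function, valid when at most one actuator at a time is degraded.

That procedure may also declare infeasibility, and it does not reveal whether different tuning or more hardware is needed. Both vehicles in [1] have exactly one spare thruster. This suggests two questions. How many actuators does the SDP need, under the best possible layout? How many of them are needed only because the gain is linear?

**Related work:** Reliable stabilisation is classically studied for a given set of actuators or sensors [2, 3]. Robust actuator selection [4, 5] preserves controllability after a failure. This is a rank condition, insensitive to the size of the unstable eigenvalues. For constant faults, stabilisability of each mode is enough if nonlinear dynamic feedback is allowed, by a recent theorem of Shakouri, Heidema and van Waarde [6]. That theorem does not cover the time-varying faults admitted in [1]. Bouvier and Ornik [7] prove that a driftless system with $n$ states needs $2n+1$ actuators to withstand one uncontrolled but measured input.

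The closest spectral results concern networked control, where stabilisability is governed by the product of the unstable eigenvalues [8, 9], or by a majorisation condition [10]. There, each channel has its own uncertainty level. Here, any channel may fail completely, but only one at a time. It is also known that nonlinear feedback can outperform linear feedback under uncertainty [11, 6]. We measure this advantage in actuators.

**Contribution:** With the input matrix as a design variable, we obtain:

*i)* the exact actuator count for linear plants under a linear gain and a quadratic certificate (Theorems 3.1 and 3.2);

*ii)* the count for linear plants under arbitrary causal control, up to universal constants, and the sharp exponent $3/2$ relating the two counts (Theorem 4.3 and Corollary 4.4);

*iii)* one layout with logarithmically many spares that serves every nonlinear drift obeying a given growth bound, together with a threshold and a lower bound of the same order in $n$ for $aI_n$ (Theorems 5.1 and 5.2).

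Section 2 states the problem, §3 treats linear gains, §4 arbitrary controllers, and §5 spare actuators. Examples are in §6.

#### Notation

The Euclidean, sum and maximum norms are $|x|$, $|x|_1$ and $|x|_\infty$. For a matrix $X$, $\|X\|$ and $\|X\|_F$ are the spectral and Frobenius norms, and $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ are the singular values. Logarithms are natural, similarities are real, and $t_+=\max\{t,0\}$. We use the upper semicontinuous functions
$$F_q(X):=\sum_{j:\ \sigma_j(X)\ge1}\sigma_j(X)^q,\qquad q=0,1,2.$$

## 2 Problem formulation and preliminaries

### 2.1 System description

As in [1], let $\Phi$ be the set of $\phi\in[0,1]^p$ with at most one entry different from 1. Consider
$$x(t+1)=f(x(t))+B\,\mathrm{diag}(\phi(t))\,u(t),\qquad \phi(t)\in\Phi, \tag{1}$$
with $x(t)\in\mathbb R^n$ and $B=[b_1\cdots b_p]$. Equivalently,
$$x^+=f(x)+Bu-\delta u_ib_i,$$
where the index $i$ and the loss $\delta\in[0,1]$ may change at every step. Inputs are unconstrained unless saturation is mentioned.

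Except in §5.1, $f(x)=Ax$, and $A$ has spectral radius at least 1. We call an eigenvalue *unstable* if its modulus is at least 1. Let $r_1\ge\dots\ge r_\nu$ be the moduli of the unstable eigenvalues, with algebraic multiplicity. Let $m$ be their largest geometric multiplicity, and let $h:=\sum_j\log r_j$.

We study two numbers.

- $p_Q(A)$ is the least $p$ for which there are $B$, $K$ and $P\succ0$ with
$$(A+B\,\mathrm{diag}(\phi)K)^\top P\,(A+B\,\mathrm{diag}(\phi)K)\prec P\quad\text{for all }\phi\in\Phi. \tag{2}$$
- $p_\star(A)$ is the least $p$ for which some $B$ admits a *fault-tolerant causal controller*. This is a rule giving $u(t)$ as a function of $t,x(0),\phi(0),\dots,\phi(t-1)$, such that $x(t)\to0$ for every $x(0)$ and every sequence in $\Phi$.

The second class contains all deterministic nonlinear, time-varying and dynamic state feedbacks, even those informed of past faults. In both definitions every larger $p$ also works, since zero columns can be appended.

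### 2.2 Relation to the saturated synthesis problem

Fix $\tau\in(0,1)$. By a Schur complement, the SDP of [1] requires $C^\top Q^{-1}C\prec\tau Q^{-1}$ for all
$$C=A+B\,\mathrm{diag}(\phi)\big(EK+(I-E)H\big),$$
where $\phi\in\Phi$ and $E$ is a diagonal $0/1$ matrix. It also imposes a margin $\varepsilon>0$, state and input limits, and bounds on $Q$, $KQ$ and $HQ$. We assume that these limits and bounds define neighbourhoods of the origin.

Taking $E=I$ gives (2) for $(A/\sqrt\tau,B/\sqrt\tau)$. Conversely, given a solution of that inequality, take $H=K$, let $Q$ be a small multiple of $P^{-1}$, and then take $\varepsilon$ small. Hence, at any positive saturation levels, the SDP is feasible for some $B$ and $\varepsilon$ if and only if $p\ge p_Q(A/\sqrt\tau)$.

### 2.3 Singular values under a change of coordinates

**Lemma 2.1** (Weyl and Horn, see [12, Ch. 3]; real case in [13]). *Let $\lambda_1,\dots,\lambda_n$ be closed under conjugation and ordered by nonincreasing modulus, and let $s_1\ge\dots\ge s_n\ge0$. A real matrix with these eigenvalues and singular values exists if and only if $\prod_{j\le l}|\lambda_j|\le\prod_{j\le l}s_j$ for all $l$, with equality at $l=n$.*

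*Moreover, let two nonincreasing positive lists of equal length satisfy $\prod_{j\le l}\alpha_j\le\prod_{j\le l}\beta_j$ for all $l$. Then $\sum\psi(\alpha_j)\le\sum\psi(\beta_j)$ whenever $t\mapsto\psi(e^t)$ is convex and nondecreasing.* □

A matrix is *cyclic* if all its eigenspaces are one-dimensional.

**Lemma 2.2.** *If $C$ is real and cyclic, every real $X$ with the same characteristic polynomial is a limit of matrices similar to $C$.*

*Proof.* Put $X$ in real Jordan form. Join consecutive blocks of the same eigenvalue by a superdiagonal entry $\epsilon$, or by $\epsilon I_2$ for a complex pair. For $\epsilon\neq0$ the result is cyclic, hence similar to $C$. ∎

By the rational canonical form, $A$ is similar to $A_0\oplus A_1\oplus\dots\oplus A_m$. Here $A_0$ is absent or satisfies $\|A_0\|<1$, and $A_1,\dots,A_m$ are cyclic with only unstable eigenvalues.

**Lemma 2.3.** *(a) Every $X$ similar to $A$ satisfies, for $q=1,2$,*
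$$F_0(X)\ge m,\qquad \prod_{\sigma_j(X)\ge1}\sigma_j(X)\ge e^h,\qquad \sum_j(\sigma_j(X)-1)_+^q\ge\sum_j(r_j-1)^q .$$

*(b) Let $w\ge2$ and $k_w:=m+h/\log w$. Some $X$ similar to $A$ satisfies*
$$F_0(X)\le k_w,\qquad F_q(X)\le k_w\,w^{3q}+2^q\sum_j(r_j-1)^q\quad(q=1,2).$$

*Proof.* (a) We have $|Xz|\ge|z|$ on a complex eigenspace of dimension $m$, so $\sigma_m(X)\ge1$. The other bounds follow from Lemma 2.1.

(b) Split the characteristic polynomial of each $A_l$, $l\ge1$, into real irreducible factors. Call the product of the moduli of the roots of a polynomial its *weight*. Realise each factor whose roots have modulus above $w$ by a normal block of size one or two.

The remaining factors of $A_l$ have weight at most $w^2$. Multiply them in turn, closing a group as soon as its weight reaches $w$. Every group has weight below $w^3$. For each $l$, at most one group has weight below $w$. By Lemma 2.1, a group of weight $W$ and degree $g$ is realised by a block with singular values
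$$W(1+\epsilon)^{g-1},\ (1+\epsilon)^{-1},\dots,(1+\epsilon)^{-1}.$$
Choose $\epsilon>0$ so that the first of these stays below $w^3$.

Let $X'$ be the direct sum of $A_0$ and all these blocks. With at most $m$ exceptions, each singular value of $X'$ that is at least 1 accounts for at least $\log w$ of the sum $h$. Thus $F_0(X')\le k_w$. Since $r\le2(r-1)$ for $r\ge2$, the bounds on $F_1$ and $F_2$ hold strictly for $X'$. Lemma 2.2 and upper semicontinuity give $X$. ∎

For $X$ similar to $A$, we split its singular value decomposition as
$$X=U_1SV_1^\top+U_2S_2V_2^\top, \tag{3}$$
where $S\succeq I$ is diagonal of size $F_0(X)$, and $\|S_2\|<1$. The second term may be absent.

## 3 Actuator count for linear PFTC policies

### 3.1 An exact characterisation

Define
$$J(A):=\inf\{F_0(X)+F_1(X): X\text{ similar to }A\}.$$

**Theorem 3.1.** *Condition (2) can be met with $p$ actuators if and only if $2p>J(A)$. That is,*
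$$p_Q(A)=\lfloor J(A)/2\rfloor+1 .$$

*Proof.* Choosing $P$ amounts to choosing coordinates in which $P=I$. So fix $X$ similar to $A$, use (3), and put $k=F_0(X)$. Write $K_i$ for the $i$-th row of $K$. We show that $B$ and $K$ with
$$\|X+BK-\delta b_iK_i\|<1\quad\text{for all } i \text{ and } \delta\in[0,1] \tag{4}$$
exist if and only if $2p>k+\operatorname{tr}S$.

*Necessity.* Let $C=U_1^\top(X+BK)V_1$ and $M_i=-U_1^\top b_iK_iV_1$. Then
$$S=C+\sum_iM_i,\qquad\|C\|<1,\qquad\|C+M_i\|<1 .$$
Put $R=(I-C)^{-1}$. Since $M_i$ has rank at most one,
$$\det(I-C-M_i)=\det(I-C)\,(1-\operatorname{tr}RM_i).$$
Both determinants are positive, so $\operatorname{tr}RM_i<1$. Summing over the actuators, as is done for a different determinant in [7, Th. 4], gives
$$p>\operatorname{tr}R(S-C)=k+\operatorname{tr}R(S-I).$$
For any $y$, setting $z=Ry$ gives $2y^\top Ry-|y|^2=|z|^2-|Cz|^2\ge0$. Hence the diagonal entries of $R$ are at least $1/2$. As $S-I$ is diagonal and nonnegative, $p>k+\frac12\operatorname{tr}(S-I)$, as required.

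*Sufficiency.* Suppose $2p>k+\operatorname{tr}S$. Then $p>k$, and
$$\theta:=\frac{\operatorname{tr}S}{2p-k}\in(0,1),\qquad \operatorname{tr}(S+\theta I)=2p\theta .$$
We share the load equally, as in [10] and in frames designed for one erasure [14]. By the Schur–Horn theorem, there is an orthogonal $O$ such that $O^\top\big((S+\theta I)\oplus0_{p-k}\big)O$ has constant diagonal. The columns $v_i$ of $[(S+\theta I)^{1/2}\ \ 0]\,O$ therefore satisfy
$$\sum_iv_iv_i^\top=S+\theta I,\qquad|v_i|^2=2\theta .$$
Take $b_i=U_1v_i$ and $K_i=-v_i^\top V_1^\top$. The matrix in (4) becomes
$$U_1(-\theta I+\delta v_iv_i^\top)V_1^\top+U_2S_2V_2^\top ,$$
whose norm is at most $\max\{\theta,\|S_2\|\}<1$. ∎

### 3.2 Evaluation from the spectrum

For $1\le k\le\nu$, let $w_k\ge r_k$ be the unique solution of
$$\prod_{j=1}^k\max\{r_j,w_k\}=e^h .$$

**Theorem 3.2.** *If $m=1$, in particular if the unstable eigenvalues are distinct, then*
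$$J(A)=\min_{1\le k\le\nu}\ \sum_{j=1}^k\big(1+\max\{r_j,w_k\}\big). \tag{5}$$
*For arbitrary $m$,*
$$2m+\sum_j(r_j-1)\le J(A)\le9m+15\sum_j(r_j-1). \tag{6}$$

*Proof.* Let $X$ be similar to $A$, with singular values $\sigma_j$. Put $k=\min\{F_0(X),\nu\}$ and $s_j=\max\{r_j,w_k\}$ for $j\le k$. Let $l_0<k$ be the number of $r_j$ exceeding $w_k$.

By Lemma 2.1, the inequality
$$\sum_{j\le l}\log\sigma_j\ge\sum_{j\le l}\log s_j$$
holds for $l\le l_0$. It holds for $l=k$ because $\prod_{j\le k}\sigma_j\ge\prod_{j\le\nu}\sigma_j\ge e^h$. Between $l_0$ and $k$ the left side is concave in $l$ and the right side is affine, so it holds for all $l\le k$. Lemma 2.1 now gives $\sum_{j\le k}\sigma_j\ge\sum_{j\le k}s_j$. This proves "$\ge$" in (5).

Conversely, fix $k$ and define $s_j$ in the same way. For $\epsilon>0$, the list
$$s_1(1+\epsilon)^{\nu-k},\ s_2,\dots,s_k,\ (1+\epsilon)^{-1},\dots,(1+\epsilon)^{-1}$$
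of length $\nu$ satisfies the conditions of Lemma 2.1 for the unstable eigenvalues. If $m=1$, the resulting matrix is a limit of matrices similar to $A_1$, by Lemma 2.2. Using upper semicontinuity and then letting $\epsilon\to0$ gives $J(A)\le\sum_{j\le k}(1+s_j)$.

For the lower bound in (6), write $F_0+F_1=2F_0+\sum_j(\sigma_j-1)_+$ and use Lemma 2.3(a). For the upper bound, Lemma 2.3(b) with $w=2$ gives
$$J(A)\le9(m+h/\log2)+2\sum_j(r_j-1).$$
Finally, $h\le\sum_j(r_j-1)$ and $9/\log 2<13$. ∎

**Remark 3.3.** Let $w_*\approx3.591$ solve $w\log w=1+w$. Since $1+s\ge w_*\log s$ for $s>0$, Lemma 2.3(a) gives $p_Q(A)>w_*h/2$. If $m=1$ and $r_1\le w_*$, taking $k=\lfloor h/\log w_*\rfloor$ in (5) shows that this is asymptotically exact as $h\to\infty$. Thus a design satisfying (2) handles at most $2/w_*\approx0.557$ nats of instability per actuator and per step, and this constant is sharp. □

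## 4 Actuator count for arbitrary policies

### 4.1 Two tools

The first lemma is a version of Blanchini's polyhedral converse theorem [15]. We prove it under our weak notion of stabilisation.

**Lemma 4.1.** *If $(A,B)$ admits a fault-tolerant causal controller, there are a norm $V$ and $\gamma\in(0,1)$ such that for every $x$ some $u$ satisfies*
$$V(Ax+Bu-\delta u_ib_i)\le\gamma V(x)\quad\text{for all } i\text{ and }\delta\in[0,1].$$

*Proof.* Start the controller at a coordinate vector. Apply all sequences of the $p+1$ modes with $\delta\in\{0,1\}$, stopping each as soon as $|x(t)|_1\le1/2$. This gives a finitely branching tree without infinite branches, which is finite by König's lemma. Let $T$ bound the depths of the $n$ trees, and set $\gamma=2^{-1/T}$.

Let $\mathcal P$ be the convex hull of the points $\pm\gamma^{-t}x(t)$ over all nonterminal nodes. It contains the unit ball of $|\cdot|_1$, so it also contains $\pm\gamma^{-t}x(t)$ at terminal nodes. Thus the input $\pm\gamma^{-t}u(t)$ sends the corresponding generating point into $\gamma\mathcal P$ in all $p+1$ modes. The dynamics are linear in $(x,u)$ and affine in $\delta$. Hence the norm with unit ball $\mathcal P$ has the required property. ∎

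The second lemma is a standard form of Kashin's representation [16, 17], stated with explicit constants.

**Lemma 4.2.** *If $p\ge16k$, there is $G\in\{\pm1\}^{k\times p}$ such that every $y\in\mathbb R^k$ equals $Gu$ for some $u$ with $|u|_\infty\le4.9\,|y|/p$.*

*Proof.* Let the columns $g_i$ have independent random signs, and let $\epsilon_i$ be further independent signs. Khintchine's inequality [18] gives $\mathbb E|g_i^\top y|\ge|y|/\sqrt2$. Symmetrisation and the contraction principle [19, Ch. 11] give
$$\mathbb E\sup_{|y|=1}\sum_i\big(\mathbb E|g_i^\top y|-|g_i^\top y|\big)\le2\,\mathbb E\sup_{|y|=1}\sum_i\epsilon_i|g_i^\top y|\le2\,\mathbb E\Big|\sum_i\epsilon_ig_i\Big|\le2\sqrt{pk}\le\frac p2 .$$
So some $G$ satisfies $\sum_i|g_i^\top y|\ge(2^{-1/2}-\frac12)p|y|\ge p|y|/4.9$ for all $y$. The left side is the support function of $G[-1,1]^p$. This set therefore contains the Euclidean ball of radius $p/4.9$. ∎

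### 4.2 Main estimate

Define
$$N(A):=m+\frac{h}{\log(2+h)}+\Big(\sum_j(r_j-1)^2\Big)^{1/2}.$$
In (6) the excesses $r_j-1$ enter through their sum. Here they enter through their Euclidean norm and a reduced entropy term.

**Theorem 4.3.** *For every real $A$ of spectral radius at least 1,*
$$N(A)/5\le p_\star(A)\le192\,N(A).$$
*The upper bound is achieved by a static state feedback with a common quadratic Lyapunov function.*

*Proof. Upper bound.* Let $X$ be similar to $A$. We first show that any integer
$$p\ge\max\{16F_0(X),\,5\sqrt{F_2(X)}\} \tag{7}$$
suffices. Use (3), take $G$ from Lemma 4.2 with $k=F_0(X)$, and set $B=U_1SG/\sqrt{F_2(X)}$. The columns of $B$ are unit vectors.

Given $x$, choose $u$ with
$$Gu=-\sqrt{F_2(X)}\,V_1^\top x,\qquad|u|_\infty\le0.98\,|V_1^\top x|.$$
Then $x^+=U_2S_2V_2^\top x-\delta u_ib_i$. The two terms are orthogonal, so $|x^+|\le\max\{\|S_2\|,0.98\}\,|x|$.

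Now write $N=N(A)\ge1$ and apply Lemma 2.3(b) with $w=2(2+h)^{1/12}$. Then $k_w\le12N$. Since $\log y\le\sqrt y$,
$$\sqrt{2+h}\le\sqrt2+\frac h{\log(2+h)}\le\sqrt2\,N ,$$
so $w^6\le91N$. Hence $F_0(X)\le12N$ and $F_2(X)\le1096N^2$. The least integer satisfying (7) is then at most $192N$.

*Lower bound.* Let $p=p_\star(A)$, with a corresponding $B$. By minimality, no column of $B$ is zero. We randomise the faults, in the spirit of the uncertainty threshold principle [20]. Independently at each step, let there be no fault with probability $1/2$, and a total loss of actuator $i$ with probability $1/(2p)$. Define $P_0=I$ and
$$x^\top P_{t+1}x=|x|^2+\min_u\mathbb E\big[(x^+)^\top P_t\,x^+\big].$$
This minimises a nonnegative quadratic form, so a minimiser linear in $x$ exists.

By dynamic programming, $x^\top P_tx$ is the least expected value of $\sum_{s=0}^t|x(s)|^2$ from $x(0)=x$. It is nondecreasing in $t$, and bounded by Lemma 4.1. Hence $P_{t+1}-P_t\prec I$ for some $t$.

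Take the corresponding minimiser $u=Kx$. Pass to coordinates in which $P_t=I$, call the state matrix $X$, and rescale the inputs so that $|b_i|=1$. With $C_0=X+BK$ and $C_i=C_0-b_iK_i$, we obtain
$$\frac12|C_0x|^2+\frac1{2p}\sum_{i=1}^p|C_ix|^2<|x|^2\qquad(x\ne0). \tag{8}$$
Since $|K_ix|^2=|C_0x-C_ix|^2\le2|C_0x|^2+2|C_ix|^2$, this gives $\|K\|^2\le4p$. Therefore $\|BK\|_F\le\|B\|_F\|K\|\le2p$.

The mean closed-loop matrix is $X+L$, where $L=(1-\frac1{2p})BK$. By (8) and Jensen's inequality, $\|X+L\|<1$. Thus $\sigma_j(X)<1+\sigma_j(L)$ for all $j$. As $L$ has rank at most $p$,
$$F_0(X)\le p,\qquad\sum_j(\sigma_j(X)-1)_+^2\le(2p-1)^2 . \tag{9}$$
Lemma 2.3(a) now yields
$$m\le p,\qquad \Big(\sum_j(r_j-1)^2\Big)^{1/2}\le2p,\qquad h\le p\log(2p).$$
The last bound implies $h/\log(2+h)\le2p$. Indeed, this is clear if $h\le p$, and otherwise $2\log(2+h)\ge\log(2p)$. Adding the three estimates gives $N\le5p$. ∎

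Requiring a quadratic certificate therefore costs only a constant factor in actuators. Requiring a linear gain as well can cost more.

**Corollary 4.4.** *For every real $A$ of spectral radius at least 1,*
$$p_\star\le p_Q\le p_\star^{3/2}+p_\star+1 .$$
*The exponent $3/2$ cannot be lowered.*

*Proof.* By (9) and the Cauchy–Schwarz inequality, $J(A)\le2p_\star+2p_\star^{3/2}$. Apply Theorem 3.1. For $A=\sqrt n\,I_n$, that theorem gives $p_Q>n^{3/2}/2$, whereas (7) gives $p_\star\le16n$. ∎

## 5 Spare actuators

For a fully actuated plant the relevant quantity is the number $p-n$ of spares, which estimates up to a constant factor do not resolve.

### 5.1 Minimum-peak allocation

For $B$ of rank $n$, define the norm $\|y\|_B:=\min\{|u|_\infty:Bu=y\}$. Consider the static law
$$u(t)\in\arg\min\{|u|_\infty: Bu=-f(x(t))\}. \tag{10}$$
This linear program is the min–max control allocation of [21]. It uses the drift $f$, but no information about faults. Under (10), $x(t+1)=-\delta u_i(t)b_i$. Consequently, if
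$$\|f(\alpha b_i)\|_B\le\gamma|\alpha|\quad\text{for all }\alpha\in\mathbb R\text{ and all }i, \tag{11}$$
then $|u(t+1)|_\infty\le\gamma|u(t)|_\infty$ for every fault sequence.

We secure (11) through the standard low-rank approximation of the identity by nearly orthogonal sign vectors [22].

**Theorem 5.1.** *Let $n\ge2$, $a\ge1$ and $d=\lceil4a^2\log n\rceil$. There are $\gamma<1$ and $B=[I_n\ \ W]\in\mathbb R^{n\times(n+d)}$ with the following property. For every map $f$ satisfying*
$$|f(x)|_1\le a|x|_1,\qquad|f(x)|_\infty\le a|x|_\infty\qquad(x\in\mathbb R^n), \tag{12}$$
*all trajectories of (1) under (10) obey*
$$|u(t+1)|_\infty\le\gamma|u(t)|_\infty,\qquad|x(t+1)|_\infty\le a\gamma^t|x(0)|_\infty .$$

*Proof.* Let $W$ have independent entries $\pm d^{-1/2}$ with equal probabilities. The diagonal entries of $WW^\top$ equal 1. By Hoeffding's inequality, some off-diagonal entry has modulus at least $1/a$ with probability at most $n(n-1)e^{-d/(2a^2)}<1$. Fix $W$ for which this does not happen.

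Since $d>a^2$, there is $\mu<1/a$ bounding the moduli of all entries of $W$ and of $I-WW^\top$. The identity $y=(I-WW^\top)y+W(W^\top y)$ gives $\|y\|_B\le\mu|y|_1$. The identity block of $B$ gives $\|y\|_B\le|y|_\infty$.

For a column of $I_n$, the first bound and (12) give $\|f(\alpha b_i)\|_B\le a\mu|\alpha|$. For a column of $W$, the second bound gives the same estimate. So (11) holds with $\gamma=a\mu<1$. Finally, $|x(t+1)|_\infty\le|u(t)|_\infty$ and $|u(0)|_\infty\le a|x(0)|_\infty$. ∎

Condition (12) holds if $f$ is $C^1$, $f(0)=0$, and all Jacobians of $f$ have absolute row and column sums at most $a$. The peak input never increases, so a common saturation level respected at $t=0$ is respected at all times.

### 5.2 A threshold at growth rate two

**Theorem 5.2.** *Let $A=aI_n$ with $a\ge1$ and $n\ge2$.*

*(a) If $a<2$, then $p_\star=n+1$. If $a=2$, then $p_\star=n+2$. If $a>2$, then*
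$$\frac{\log(n/2)}{\log\frac{17a+30}{a-2}}\le p_\star-n\le\lceil4a^2\log n\rceil .$$
*All the upper bounds are achieved by (10).*

*(b) We have $p_Q-n=\lfloor n(a-1)/2\rfloor+1$. Suppose that $a>1$ and that a linear time-invariant (LTI) state feedback, of any finite order, makes the closed loop Schur stable for every constant $\phi\in\Phi$. Then*
$$p-n\ge\frac{(a-1)^2}{4a}\,n .$$

*Proof. Upper bounds in (a).* For $a>2$, use Theorem 5.1. Otherwise let $p=n+d$, and take unit vectors $y_1,\dots,y_p$ spanning $\mathbb R^d$. Let $\Gamma$ be their Gram matrix and $\mu=\max_{i\neq j}|\Gamma_{ij}|$. Choose $B$ whose kernel is the range of $\Gamma$. Then
$$b_i=B\Big(e_i-\frac{\Gamma e_i}{1+\mu}\Big),\qquad\text{so}\qquad\|b_i\|_B\le\frac\mu{1+\mu}.$$
Thus (11) holds with $\gamma=a\mu/(1+\mu)$. For $d=1$ we have $\mu=1$, which covers $a<2$. For $d=2$, pairwise nonparallel vectors give $\mu<1$, which covers $a=2$.

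*Lower bounds in (a).* Let $p=p_\star$, take a corresponding $B$, and put $d=p-n$. Deleting any column of $B$ leaves rank $n$. Otherwise the permanent loss of that actuator would give $y^\top x(t)=a^ty^\top x(0)$ for some $y\ne0$. Hence $d\ge1$.

For a set $\mathcal I$ of three indices and $z\in\mathbb R^p$, let
$$\operatorname{osc}_{\mathcal I}z:=\max_{i\in\mathcal I}z_i-\min_{i\in\mathcal I}z_i .$$
If $x=Bz$ and actuator $i$ is lost, then $x^+=Bz^+$ with $z^+=az+u-u_ie_i$. We claim that, for any $z$ and $u$, some $i\in\mathcal I$ gives
$$\operatorname{osc}_{\mathcal I}z^+\ge\frac a2\operatorname{osc}_{\mathcal I}z. \tag{13}$$
Write $\mathcal I=\{i,j,l\}$ with $z_i-z_j=\operatorname{osc}_{\mathcal I}z$, and put $c=az_l+u_l$. Losing $i$ gives $z_i^+-z_l^+=az_i-c$. Losing $j$ gives $z_l^+-z_j^+=c-az_j$. These two numbers sum to $a\operatorname{osc}_{\mathcal I}z$, which proves (13).

Suppose $a=2$ and $d=1$. By the rank condition, $\ker B$ is spanned by a vector with no zero entry. After rescaling the columns, this is the all-ones vector. Then $\operatorname{osc}_{\mathcal I}z$ defines a nonzero seminorm of $x=Bz$. By (13), the faults can keep it from ever decreasing, which contradicts $x(t)\to0$. So $d\ge2$.

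Now let $a>2$. Take $V$ and $\gamma$ from Lemma 4.1, and rescale the columns so that $V(b_i)=1$. If $V(x)\le1$, the input supplied by that lemma has $|u|_\infty\le2$, as one sees by comparing $\delta=0$ with $\delta=1$.

Let $\beta=\max_{V(x)\le1}\|x\|_B$. From $ax=(ax+Bu)-Bu$ we get $a\beta\le\beta+2$, so $\beta\le2$. Hence $B$ maps the compact set
$$\mathcal Z:=\{z:|z|_\infty\le2,\ V(Bz)\le1\}$$
onto the unit ball of $V$.

Fix $\mathcal I$, and let $z$ maximise $\operatorname{osc}_{\mathcal I}$ over $\mathcal Z$, with value $\omega$. The coordinate vectors lie in $\mathcal Z$, so $\omega\ge1$. Apply the input of Lemma 4.1 at $Bz$, and choose the fault as in (13). Then $|z^+|_\infty\le2a+2$ and $V(Bz^+)\le\gamma$. Pick $z'\in\gamma\mathcal Z$ with $Bz'=Bz^+$. The vector $v=z^+-z'$ lies in $\ker B$, and
$$|v|_\infty\le2a+4,\qquad\operatorname{osc}_{\mathcal I}v\ge(a/2-\gamma)\,\omega>(a-2)/2 .$$
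Thus, for every triple $\mathcal I$, some $v\in\ker B$ satisfies $\operatorname{osc}_{\mathcal I}v>\eta|v|_\infty$, where $\eta:=(a-2)/(4a+8)$.

Regard the $p$ coordinates as functionals on the $d$-dimensional space $(\ker B,|\cdot|_\infty)$. They lie in the dual unit ball. We have just shown that no three lie in one dual-norm ball of radius $\eta/2$. By the usual volume argument, the dual unit ball is covered by at most $(1+4/\eta)^d$ such balls. Therefore
$$n\le p\le2\Big(\frac{17a+30}{a-2}\Big)^d .$$

*Part (b).* The first statement is Theorem 3.1 with $J(aI_n)=n(1+a)$. For the second, we combine a trace identity with Tannenbaum's gain-margin argument [23].

Let $\xi$ stack the plant and controller states. Write $x=\Pi\xi$ with $\Pi=[I_n\ 0]$, and $u=\hat K\xi$. Let $C$ be the nominal closed-loop matrix, so that $\Pi C=a\Pi+B\hat K$. A fault replaces $C$ by $C+\delta M_i$, where $M_i=-\Pi^\top b_i\hat K_i$. Hence $\sum_iM_i=\Pi^\top\Pi(aI-C)$, and the functions
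$$T_i(z):=\operatorname{tr}\big(M_i(zI-C)^{-1}\big)$$
satisfy $\sum_iT_i(a)=n$.

For $|z|\ge1$ and $\delta\in[0,1]$, stability gives
$$0\ne\det(zI-C-\delta M_i)=\det(zI-C)\,(1-\delta T_i(z)).$$
Thus $T_i(z)\notin[1,\infty)$. The principal root $\sqrt{1-T_i(1/\zeta)}$ is therefore analytic in the unit disc, has positive real part, and equals 1 at $\zeta=0$. It is real at $\zeta=1/a$, where Harnack's inequality bounds it below by $(a-1)/(a+1)$. Squaring and summing over $i$ gives
$$p-n\ge p\,\frac{(a-1)^2}{(a+1)^2},$$
which rearranges to the claim. ∎

## 6 Case study: hovering vehicles and unstable plants

**A hovering vehicle.** Neglecting drag and Coriolis terms, the velocity dynamics of a hovering vehicle with $n\ge2$ degrees of freedom have $A=I_n$. Suppose there are $n+1$ thrusters. By §2.2 and Theorem 3.1, some layout makes the SDP of [1] feasible exactly when
$$\sqrt\tau>\frac n{n+2}.$$
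The limiting contraction factor is $1/2$ for $n=2$, $3/5$ for $n=3$, and $3/4$ for $n=6$. With the one-spare layout of Theorem 5.2, law (10) halves the peak input at every step in every dimension. No causal controller guarantees a smaller exponential factor, since after rescaling it would stabilise $2I_n$ with one spare.

The value $\tau=0.999$ used in [1] is far from these limits. They matter when sampling is slow, fast decay is required, or $n$ is large.

**Distinct unstable modes.** Let $A$ have ten distinct eigenvalues, all of modulus 2. Two actuators suffice to retain controllability after one failure. In (5), $w_k=2^{10/k}$, and the minimum is 25, attained at $k=5$. Condition (2) therefore needs exactly 13 actuators.

**Many equal modes.** Let $A=1.9\,I_{1000}$. Condition (2) needs exactly 451 spares, and any LTI controller needs at least 107. Law (10) needs one.

## 7 Conclusion

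For linear discrete-time plants with a free input matrix and one time-varying fault, we have found when the synthesis problem of [1] can be made feasible. We have also determined, up to constants, how many actuators any causal controller needs. A quadratic certificate loses only a constant factor, provided that the feedback may be nonlinear. For $aI_n$ with fixed $a>1$, minimum-peak allocation reduces the number of spares from linear in $n$ to at most logarithmic.

The closed form (5) assumes $m=1$. For general repeated spectra, our exact answer is the variational formula of Theorem 3.1. The constants in Theorem 4.3 have not been optimised. Simultaneous faults and restrictions on the actuator directions remain to be studied.

## References

[1] D. Masti, D. Grande, A. Peruffo, F. Fabiani. Fault-tolerant control of nonlinear systems: An inductive synthesis approach. arXiv:2503.11556, 2025.

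[2] M. Vidyasagar, N. Viswanadham. Reliable stabilization using a multi-controller configuration. *Automatica* 21, 1985.

[3] J. Stoustrup, V. D. Blondel. Fault tolerant control: A simultaneous stabilization result. *IEEE Trans. Automat. Control* 49, 2004.

[4] S. Pequito, G. Ramos, S. Kar, A. P. Aguiar, J. Ramos. The robust minimal controllability problem. arXiv:1401.4209.

[5] L. Ballotta, G. Joseph. Minimal actuator selection for linear time-invariant systems. arXiv:2601.08338, 2026.

[6] A. Shakouri, M. Heidema, H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

[7] J.-B. Bouvier, M. Ornik. Designing resilient linear driftless systems. arXiv:2006.13820, 2020.

[8] N. Elia, S. K. Mitter. Stabilization of linear systems with limited information. *IEEE Trans. Automat. Control* 46, 2001.

[9] L. Qiu, G. Gu, W. Chen. Stabilization of networked multi-input systems with channel resource allocation. *IEEE Trans. Automat. Control* 58, 2013.

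[10] W. Chen, S. Wang, L. Qiu. When MIMO control meets MIMO communication: A majorization condition for networked stabilizability. arXiv:1408.3500, 2014.

[11] F. Blanchini, A. Megretski. Robust state feedback control of LTV systems: Nonlinear is better than linear. *IEEE Trans. Automat. Control* 44, 1999.

[12] R. A. Horn, C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[13] C.-K. Li, R. Mathias. Construction of matrices with prescribed singular values and eigenvalues. *BIT* 41, 2001.

[14] R. B. Holmes, V. I. Paulsen. Optimal frames for erasures. *Linear Algebra Appl.* 377, 2004.

[15] F. Blanchini. Nonquadratic Lyapunov functions for robust control. *Automatica* 31, 1995.

[16] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[17] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 2010.

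[18] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[20] M. Athans, R. Ku, S. B. Gershwin. The uncertainty threshold principle. *IEEE Trans. Automat. Control* 22, 1977.

[21] M. Bodson, S. A. Frost. Load balancing in control allocation. *J. Guid. Control Dyn.* 34, 2011.

[22] N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.* 18, 2009.

[23] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32, 1980.
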